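# Linearized symmetric ADMM with nonconvex blocks: the optimal proximal bound under elicitable convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Bai and Liu proved that their linearized symmetric ADMM (LSADMM) converges on separable convex programs when τ > q(2+γ)/4. Here τ is the proximal parameter, q is the number of linearized blocks, and γ ∈ (0,2) is the sum of the two dual factors. We extend this theorem to nonconvex, nonsmooth blocks without changing the algorithm. We assume that a KKT point exists, that the operators of the first group have full column rank, and that the objective becomes convex after adding e/2 times the squared constraint residual. The level e must be below (2−γ)σ/2, where σ is the penalty parameter. For this class we determine the exact lower bound on τ. It equals q(2+γ)/4 for every q ≥ 2, as in the convex case, and (2+γ)/4 + e/(2σ) for q = 1. At and above the bound, the iterates converge from any starting point to a global solution, with an O(1/t) ergodic rate and an o(1/√k) last-iterate KKT residual. Below the bound they can cycle. Under a local form of the convexity hypothesis, for blocks with quadratic minorants and sufficiently large σ, we also prove local convergence.

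**Key words.** Alternating direction method of multipliers; Elicitable convexity; Nonconvex programming; Indefinite proximal term; Optimal proximal parameter; Convergence rate

## 1 Introduction

We study the multi-block separable model

$$
\min\ \theta(u):=\sum_{i=1}^p f_i(x_i)+\sum_{j=1}^q g_j(y_j)\quad\text{s.t.}\quad \sum_{i=1}^pA_ix_i+\sum_{j=1}^qB_jy_j=c. \tag{1}
$$

Here $p,q\ge1$ and all spaces are Euclidean. The functions $f_i,g_j$ are proper and lower semicontinuous, with values in $\mathbb R\cup\{+\infty\}$, so they absorb any constraints on single blocks. Each $A_i$ has full column rank; no rank condition is placed on the $B_j$. We write

$$
u=(x,y),\quad A=(A_1,\dots,A_p),\quad B=(B_1,\dots,B_q),\quad K=(A,B),
$$

and $f=\sum_i f_i$, $g=\sum_j g_j$. The symbol $\partial$ denotes the limiting subdifferential. A *KKT point* is a pair $w=(u,\lambda)$ at which

$$
\operatorname{Res}(w):=\|Ku-c\|+\operatorname{dist}(K^*\lambda,\partial\theta(u))
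$$

vanishes. In place of convexity of the blocks, we use Rockafellar's notion of elicitable convexity [11].

**Assumption A.** Problem (1) has a KKT point, and for some $e\ge0$ the function

$$
\Theta(u):=\theta(u)+\frac e2\|Ku-c\|^2
$$

is convex.

The case $e=0$ is separable convex programming with a saddle point. For $e>0$, every block may be both nonconvex and nonsmooth. For example, take the constraint $x-y=0$ in $\mathbb R^2$ and, in coordinates,

$$
f(x)=f_0(x)+x_{(1)}^2-\tfrac12x_{(2)}^2,\qquad g(y)=g_0(y)-\tfrac12y_{(1)}^2+y_{(2)}^2 .
$$

Then $\Theta$ is convex with $e=2$ for all closed proper convex $f_0,g_0$. More generally, suppose that $\theta$ is a convex function plus a separable quadratic that is positive definite on $\ker K$. By Finsler's lemma, $\Theta$ is convex for large $e$. Since $\Theta$ is not separable in general, the separable convex theory does not apply to it. Two lines of earlier work are relevant.

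The first line seeks the smallest admissible proximal term for convex problems. He, Ma and Yuan [8] found the optimal factor $3/4$ for linearized ADMM. Gao and Ma [6] treated the symmetric scheme, and Jiang, Wu and Cai [9] found the optimal factor for the relaxed scheme. Ma et al. [10] related these results to enlarged primal-dual step sizes. Chang, Bai and Liu [2] proposed Algorithm 1 below. For convex blocks and $\tau>q(2+\gamma)/4$, they proved convergence and an $O(1/t)$ ergodic rate, and they showed that the bound cannot be lowered.

The second line weakens convexity. Splitting methods for a weakly convex function compensated by a strongly convex one are analyzed in [1, 7]. The Chambolle–Pock method has been studied under weak Minty and semimonotonicity conditions [4], and for weakly convex–strongly concave problems [15]. General nonconvex ADMM theory, such as [14], relies on a smooth block and a range condition, and yields stationary points. The hypothesis closest to ours is that of progressive decoupling [11] and its extension [5]. That method projects onto the whole linkage subspace at every iteration. To our knowledge, the optimal proximal bound of a linearized ADMM has not been determined under elicitable convexity.

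**Algorithm 1** (LSADMM [2], with the $y$-subproblem expanded)

**Step 0.** Choose $\sigma,\tau>0$, $\rho\ge0$, factors $\alpha,\beta$, numbers $r_j>\sigma\|B_j^*B_j\|$, and a point $w^0$. Put $\gamma=\alpha+\beta$ and $k=0$.

**Step 1.** For $i=1,\dots,p$ in parallel, let $x_i^{k+1}$ minimize

$$
f_i(x_i)-\langle\lambda^k,A_ix_i\rangle+\frac\sigma2\|A_i(x_i-x_i^k)+Ku^k-c\|^2+\frac{\rho\sigma}2\|A_i(x_i-x_i^k)\|^2 .
$$

Put $s^k=Ax^{k+1}+By^k-c$ and $\lambda^{k+1/2}=\lambda^k-\alpha\sigma s^k$.

**Step 2.** For $j=1,\dots,q$ in parallel, let $y_j^{k+1}$ minimize

$$
g_j(y_j)-\langle\lambda^{k+1/2}-\beta\sigma s^k,B_jy_j\rangle+\frac{\tau r_j}2\|y_j-y_j^k\|^2 .
$$

Put $\lambda^{k+1}=\lambda^{k+1/2}-\sigma\big(\beta s^k+B(y^{k+1}-y^k)\big)$.

**Step 3.** Increase $k$ by one and return to Step 1.

Our global results use the conditions

$$
\gamma\in(0,2),\qquad \rho\ge p-1,\qquad e<\frac{2-\gamma}2\,\sigma, \tag{2}
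$$

and the threshold

$$
\tau_*=\begin{cases}\dfrac{q(2+\gamma)}4, & q\ge2,\\[2mm] \dfrac{2+\gamma}4+\dfrac e{2\sigma}, & q=1.\end{cases} \tag{3}
$$

The paper makes three contributions.

1. Under Assumption A and (2), LSADMM converges for every $\tau\ge\tau_*$, with ergodic and last-iterate rates (Theorems 1–3). The case $e=0$ recovers the convergence and the $O(1/t)$ rate of [2].
2. The threshold (3) is exact for all $p,q$ and all parameters satisfying (2) (Theorem 4). Thus nonconvexity raises the threshold for one linearized block, but leaves it unchanged for two or more. The main new tool is a mixing inequality that uses separability to compare different blocks along different directions (Lemma 5).
3. Under a local version of Assumption A, for blocks with quadratic minorants and large $\sigma$, LSADMM converges locally for every $\tau\ge q(2+\gamma)/4$ (Theorem 5). This requires neither a smooth block nor an isolated solution.

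Section 2 derives two identities that do not involve convexity. Section 3 proves the global results and their sharpness. Section 4 contains the local theorem, and Section 5 concludes.

## 2 A linear-recursion interpretation

Replace $(A,B,c,\lambda,e)$ by $(\sqrt\sigma A,\sqrt\sigma B,\sqrt\sigma c,\lambda/\sqrt\sigma,e/\sigma)$. This leaves the primal iterates unchanged and makes the penalty equal to one. **Except in the statements of theorems, we take $\sigma=1$ unless we say otherwise.** We write $\|v\|_M^2=\langle v,Mv\rangle$ for any symmetric $M$, and $C$ denotes a constant independent of the iteration index. Define

$$
\kappa=\frac{2-\gamma}4,\qquad \mu=\frac{2-\gamma}{2\gamma},\qquad R=\operatorname{diag}(\tau r_jI),\qquad E=R-\frac{2+\gamma}4B^*B,
$$

$$
P=(1+\rho)\operatorname{diag}(A_i^*A_i)-A^*A .
$$

For $\rho\ge p-1$, the Cauchy–Schwarz inequality gives $P\succeq0$. The rank assumption gives $P+A^*A\succ0$.

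Put $d^k=y^{k+1}-y^k$ and $h^k=s^k+\frac12Bd^k$. The multiplier updates and the optimality conditions of the subproblems give

$$
\begin{aligned}
\lambda^{k+1}&=\lambda^k-\gamma s^k-Bd^k,\\
\xi^{k+1}&:=A^*(\lambda^k-s^k)-P(x^{k+1}-x^k),\\
\eta^{k+1}&:=B^*(\lambda^k-\gamma s^k)-Rd^k,
\end{aligned} \tag{4}
$$

with $\xi^{k+1}\in\partial f(x^{k+1})$ and $\eta^{k+1}\in\partial g(y^{k+1})$. We write $\zeta^k=(\xi^k,\eta^k)$. We use two standard rules: the subdifferential of a separable sum is the product of the block subdifferentials, and a smooth summand contributes its gradient [13, Proposition 10.5 and Exercise 8.8].

By (4), each of the vectors

$$
s^k,\qquad Ku^{k+1}-c=s^k+Bd^k,\qquad \zeta^{k+1}-K^*\lambda^k \tag{5}
$$

is a fixed linear function of $w^{k+1}-w^k$. In particular,

$$
\operatorname{Res}(w^{k+1})\le C\|w^{k+1}-w^k\|. \tag{6}
$$

Call a sequence *homogeneous* if it satisfies the first line of (4) with $c=0$ in the definition of $s^k$. For such a sequence, define $\xi^k,\eta^k$ by the other two lines; no inclusion is required. The iterates give three homogeneous sequences:

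$$
w^k-w^*\ \ (w^*\text{ a KKT point}),\qquad \dot w^k=w^{k+1}-w^k,\qquad \hat w^k=w^{k+1}-w^{k-1}.
$$

Their vectors $(\xi,\eta)$ are $\zeta^k-K^*\lambda^*$, $\zeta^{k+1}-\zeta^k$ and $\zeta^{k+1}-\zeta^{k-1}$, respectively. For a homogeneous sequence set

$$
X_k=\langle\xi^k,x^k\rangle,\qquad Y_k=\langle\eta^k,y^k\rangle,\qquad Z_k=\langle\eta^k-\eta^{k-1},d^{k-1}\rangle,
$$

$$
\|w\|_H^2=\|x\|_P^2+\|y\|^2_{E+3\kappa B^*B}+\frac1\gamma\|\lambda+(1-\gamma)By\|^2,
$$

$$
V_k=\|w^k\|_H^2+\mu\|d^{k-1}\|^2_{E+\kappa B^*B}.
$$

Suppose $E\succ0$. Then the seminorm $\|w\|_H$ controls $\|x\|_P$, $\|y\|$ and $\|\lambda\|$. Since $Ax^{k+1}=s^k-By^k$ and $P+A^*A\succ0$, every homogeneous sequence satisfies

$$
\|w^{k+1}\|\le C\big(\|w^k\|_H+\|w^{k+1}\|_H\big). \tag{7}
$$

The first lemma is the algebra behind the prediction-correction inequality of [2, Lemma 4]. The second is an identity underlying cross-term estimates of the kind used in [2, 8, 9].

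**Lemma 1.** *Every homogeneous sequence satisfies*

$$
2X_{k+1}+2Y_{k+1}=\|w^k\|_H^2-\|w^{k+1}\|_H^2-\|x^{k+1}-x^k\|_P^2-\|d^k\|_E^2+\kappa\|Bd^k\|^2-4\kappa\|s^k\|^2 .
$$

*Proof.* Write $s=s^k$, $b=Bd^k$ and $z^k=\lambda^k+(1-\gamma)By^k$. Then $z^{k+1}=z^k-\gamma(s+b)$. Apart from the terms containing $P$ and $R$, the left side equals

$$
\begin{aligned}
&2\langle\lambda^k-s,s-By^k\rangle+2\langle\lambda^k-\gamma s,By^k+b\rangle\\
&\quad=2\langle z^k,s+b\rangle-2(1-\gamma)\langle By^k,b\rangle-2\|s\|^2-2\gamma\langle s,b\rangle\\
&\quad=\frac{\|z^k\|^2-\|z^{k+1}\|^2}\gamma+(1-\gamma)\big(\|By^k\|^2-\|By^{k+1}\|^2\big)+\|b\|^2-4\kappa\|s\|^2 .
\end{aligned}
$$

The term containing $R$ is $\|y^k\|_R^2-\|y^{k+1}\|_R^2-\|d^k\|_R^2$, and the term containing $P$ is analogous. It remains to use $R+(1-\gamma)B^*B=E+3\kappa B^*B$ and $R-B^*B=E-\kappa B^*B$. □

**Lemma 2.** *Every homogeneous sequence satisfies, for $k\ge1$,*

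$$
\begin{aligned}
V_k-V_{k+1}={}&2X_{k+1}+2Y_{k+1}+2\mu Z_{k+1}+\|x^{k+1}-x^k\|_P^2+\|d^k\|_E^2+4\kappa\|h^k\|^2\\
&+\mu\|d^k-d^{k-1}\|_E^2+\mu\kappa\|B(d^k+d^{k-1})\|^2 .
\end{aligned}
$$

*Proof.* By (4), $\eta^{k+1}=B^*\lambda^{k+1}-(E-\kappa B^*B)d^k$. With $s,b$ as above,

$$
Z_{k+1}=-\gamma\langle s,b\rangle-\|b\|^2-\langle(E-\kappa B^*B)(d^k-d^{k-1}),d^k\rangle .
$$

Expanding and using $2-4\kappa=\gamma$, we obtain

$$
\begin{aligned}
2Z_{k+1}={}&\|d^{k-1}\|^2_{E+\kappa B^*B}-\|d^k\|^2_{E+\kappa B^*B}-\|d^k-d^{k-1}\|_E^2\\
&-\kappa\|B(d^k+d^{k-1})\|^2-2\gamma\langle s,b\rangle-\gamma\|b\|^2 .
\end{aligned}
$$

Multiply by $\mu$ and add Lemma 1. Since $\mu\gamma=2\kappa$, the remaining terms in $s$ and $b$ sum to $-\kappa\|2s+b\|^2=-4\kappa\|h^k\|^2$. □

## 3 Convergence analysis

For convex blocks, the quantities $X_k,Y_k,Z_k$ of the sequence $w^k-w^*$ are nonnegative, and Lemma 2 gives a Lyapunov function. Under Assumption A each of them can be negative. We first bound suitable combinations of them from below. We then treat the ranges $\tau\ge\tau_*$ and $\tau<\tau_*$ in turn.

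### 3.1 Basic properties

Assumption A holds throughout this subsection. Denote the $p+q$ block functions, variables and operators by $\phi_l$, $u_l$ and $K_l$. Restricting $\Theta$ to one block shows that $\phi_l+\frac e2\|K_l\cdot\|^2$ is convex. Hence $\operatorname{dom}\phi_l$ is convex, the graph of $\partial\phi_l$ is closed, and all its subgradients are regular.

For a block $\phi=\phi_l$, put

$$
\delta_v\phi(a)=\phi(a+v)+\phi(a-v)-2\phi(a),\qquad N_l^{(n)}(v)=\inf_{a\in\operatorname{dom}\phi}4^n\,\delta_{2^{-n}v}\phi(a).
$$

These infima lie in $[-e\|K_lv\|^2,+\infty]$. Whenever $a\pm v\in\operatorname{dom}\phi$, we have

$$
\delta_v\phi(a)=\delta_{v/2}\phi(a-v/2)+2\delta_{v/2}\phi(a)+\delta_{v/2}\phi(a+v/2).
$$

Thus $N_l^{(n)}(v)$ is nonincreasing in $n$. Its limit $N_l(v)$ measures the least curvature of $\phi_l$ in the direction $v$. The function $N_l$ need not be a quadratic form, but the definition gives

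$$
N_l(0)=0,\quad N_l(-v)=N_l(v),\quad N_l(v/2)=\tfrac14N_l(v),\quad \delta_v\phi_l(a)\ge N_l(v). \tag{8}
$$

**Lemma 3.** *For every $v=(v_1,\dots,v_{p+q})$,*

$$
\sum_lN_l(v_l)\ge-e\|Kv\|^2. \tag{9}
$$

*Moreover, if $\zeta\in\partial\phi_l(a)$ and $a'\in\operatorname{dom}\phi_l$, then*

$$
\phi_l(a')\ge\phi_l(a)+\langle\zeta,a'-a\rangle+\tfrac12N_l(a'-a). \tag{10}
$$

*Proof.* For $a\in\operatorname{dom}\theta$, convexity of $\Theta$ gives

$$
\sum_l4^n\delta_{2^{-n}v_l}\phi_l(a_l)+e\|Kv\|^2\ge0 .
$$

The domain is a product set, so we may take the infimum over each $a_l$ separately. Letting $n\to\infty$ proves (9).

For (10), put $v=a'-a$ and $b_n=2^n[\phi_l(a+2^{-n}v)-\phi_l(a)]$. By (8),

$$
b_n-b_{n+1}=2^n\,\delta_{2^{-n-1}v}\phi_l(a+2^{-n-1}v)\ge2^{-n-2}N_l(v).
$$

Sum over $n\ge0$ and use $\liminf b_n\ge\langle\zeta,v\rangle$. □

**Lemma 4.** *Let $(a,\zeta),(a',\zeta'),(a'',\zeta'')$ lie in the graph of $\partial\phi_l$. Let $v,\tilde v$ be the vectors $\frac12(a'+a'')-a$ and $\frac12(a'-a'')$, in either order. Then*

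$$
\langle\zeta'-\zeta,a'-a\rangle+\langle\zeta''-\zeta,a''-a\rangle\ge\tfrac12N_l(v+\tilde v)+\tfrac12N_l(v-\tilde v)+N_l(v)+N_l(\tilde v).
$$

*Proof.* The right side is symmetric in $v$ and $\tilde v$, so we may take them in the stated order. By (10) and (8),

$$
\begin{aligned}
\langle\zeta',a'-a\rangle&\ge\phi_l(a')-\phi_l(a)+\tfrac12N_l(v+\tilde v),\\
\langle\zeta'',a''-a\rangle&\ge\phi_l(a'')-\phi_l(a)+\tfrac12N_l(v-\tilde v),\\
\phi_l(a')+\phi_l(a'')&\ge2\phi_l(a+v)+N_l(\tilde v),\\
2\phi_l(a+v)&\ge2\phi_l(a)+2\langle\zeta,v\rangle+N_l(v).
\end{aligned}
$$

All function values here are finite. Adding the four inequalities proves the claim. □

Define the positive semidefinite operator

$$
\Gamma=\begin{cases}\dfrac{q\operatorname{diag}(B_j^*B_j)-B^*B}{q-1}, & q\ge2,\\[2mm] B^*B, & q=1.\end{cases} \tag{11}
$$

For $q\ge2$ we have $\|v\|_\Gamma^2=\frac1{q-1}\sum_{i<j}\|B_iv_i-B_jv_j\|^2$. This vanishes when all the $B_jv_j$ agree, and those are the directions that determine the convex threshold. The next lemma shows that the extra cost of nonconvexity can be measured by $\Gamma$.

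**Lemma 5 (Mixing inequality).** *Let $(x,\xi),(x',\xi')$ lie in the graph of $\partial f$, and let $(y,\eta),(y',\eta'),(y'',\eta'')$ lie in the graph of $\partial g$. Let $v,\tilde v$ be the vectors $\frac12(y'+y'')-y$ and $\frac12(y'-y'')$, in either order. Then, for $\vartheta\in\{1,\frac12\}$,*

$$
\begin{aligned}
&2\vartheta^2\langle\xi'-\xi,x'-x\rangle+\langle\eta'-\eta,y'-y\rangle+\langle\eta''-\eta,y''-y\rangle\\
&\qquad\ge-2e\|\vartheta A(x'-x)+Bv\|^2-2e\|\tilde v\|_\Gamma^2 .
\end{aligned} \tag{12}
$$

*Proof.* We use a random vector $\epsilon\in\{-1,0,1\}^q$. Each entry takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $q=1$ this specifies $\epsilon$.

For $q\ge2$, put $n=\lfloor q/2\rfloor$. With probability $q/(4n)\le1$, let $\epsilon$ be a uniformly random arrangement of $n$ entries $1$, $n$ entries $-1$ and $q-2n$ zeros. Otherwise let $\epsilon=0$. The entries have the required law, are exchangeable, and sum to zero. Hence $\mathbb E\epsilon_i\epsilon_j=-\frac1{2(q-1)}$ for $i\ne j$.

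For every $q$, the vector $b_\epsilon=\sum_j\epsilon_jB_j\tilde v_j$ therefore satisfies

$$
\mathbb Eb_\epsilon=0,\qquad \mathbb E\|b_\epsilon\|^2=\tfrac12\|\tilde v\|_\Gamma^2 .
$$

Applying (10) in both directions and using (8) gives

$$
\vartheta^2\langle\xi'-\xi,x'-x\rangle\ge\sum_iN_i\big(\vartheta(x_i'-x_i)\big).
$$

Together with Lemma 4, this shows that the left side of (12) is at least

$$
2\,\mathbb E\Big[\sum_iN_i\big(\vartheta(x_i'-x_i)\big)+\sum_jN_{p+j}(v_j+\epsilon_j\tilde v_j)\Big]+2\,\mathbb E\Big[\sum_jN_{p+j}(\epsilon_j\tilde v_j)\Big].
$$

Apply (9) to each bracket, with zero $x$-directions in the second. The result is at least

$$
-2e\,\mathbb E\|\vartheta A(x'-x)+Bv+b_\epsilon\|^2-2e\,\mathbb E\|b_\epsilon\|^2,
$$

which is the right side of (12). □

Taking $x'=x$ and $y''=y$ in (12) gives

$$
\langle\eta'-\eta,y'-y\rangle\ge-\frac e2\|y'-y\|^2_{\Gamma+B^*B}. \tag{13}
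$$

### 3.2 Convergence for $\tau\in[\tau_*,+\infty)$

In this subsection Assumption A and (2) hold, and $\tau\ge\tau_*$. Then $1+\rho>e$ and $\tau>e$. All subproblems are therefore strongly convex, and the iteration is well defined. We also have

$$
F:=E-\frac e2\Gamma\succ0,\qquad \varepsilon:=\kappa-\frac e2>0. \tag{14}
$$

The second inequality is part of (2). For $q=1$, the first follows from (3) and $r_1>\|B^*B\|$. For $q\ge2$, it follows from $R\succ\tau\operatorname{diag}(B_j^*B_j)$ and $e<1$, since these give

$$
E\succ\frac{2+\gamma}4(q-1)\Gamma\succeq\frac e2\Gamma .
$$

By (14), there is $c_0>0$ such that

$$
\|w\|_H^2-\frac e2\|y\|^2_{\Gamma+B^*B}\ge c_0\|w\|_H^2\qquad\text{for all }w. \tag{15}
$$

From now on, $X_k,Y_k,Z_k,V_k$ refer to the sequence $w^k-w^*$. Its vectors $s^k,d^k,h^k$ coincide with those of the iterates. Dots and hats mark quantities that belong to $\dot w^k$ and $\hat w^k$.

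**Lemma 6.** *Let $w^*$ be a KKT point and put $U_k=V_k+Y_k+\mu Z_k$. For $k\ge2$,*

$$
U_k\ge c_0\|w^k-w^*\|_H^2
$$

*and*

$$
U_k-U_{k+1}\ge\|x^{k+1}-x^k\|_P^2+\|d^k\|_F^2+4\varepsilon\|h^k\|^2 .
$$

*Proof.* By (13) and (15), $\|w^k-w^*\|_H^2+Y_k\ge c_0\|w^k-w^*\|_H^2$. By (13) and (14), $\|d^{k-1}\|^2_{E+\kappa B^*B}+Z_k\ge0$. This proves the first claim.

Lemma 2 gives

$$
\begin{aligned}
U_k-U_{k+1}={}&\|x^{k+1}-x^k\|_P^2+\Big[2X_{k+1}+Y_{k+1}+Y_k+4\kappa\|h^k\|^2+\|d^k\|_E^2\Big]\\
&+\mu\Big[Z_{k+1}+Z_k+\kappa\|B(d^k+d^{k-1})\|^2+\|d^k-d^{k-1}\|_E^2\Big].
\end{aligned}
$$

Apply (12) with $\vartheta=1$, $(x,x')=(x^*,x^{k+1})$, $(y,y',y'')=(y^*,y^{k+1},y^k)$ and $\tilde v=d^k/2$. This yields

$$
2X_{k+1}+Y_{k+1}+Y_k\ge-2e\|h^k\|^2-\frac e2\|d^k\|_\Gamma^2 .
$$

Next apply (12) with $x'=x$, $(y,y',y'')=(y^k,y^{k+1},y^{k-1})$ and $v=(d^k+d^{k-1})/2$. This yields

$$
Z_{k+1}+Z_k\ge-\frac e2\|B(d^k+d^{k-1})\|^2-\frac e2\|d^k-d^{k-1}\|_\Gamma^2 .
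$$

By (14), the first bracket is at least $4\varepsilon\|h^k\|^2+\|d^k\|_F^2$, and the second is nonnegative. □

**Theorem 1.** *Let Assumption A and (2) hold, and let $\tau\ge\tau_*$. From any starting point, $w^k$ converges to a KKT point $w^\infty$, and $u^\infty$ is a global solution of (1). Moreover, $\sum_k\|w^{k+1}-w^k\|^2<\infty$.*

*Proof.* Lemma 6 and (7) show that $\{w^k\}$ is bounded. We have $\lambda^{k+1}-\lambda^k=-\gamma h^k-2\kappa Bd^k$, so Lemma 6 also gives $\sum_k\|\dot w^k\|_H^2<\infty$. Applying (7) to $\dot w^k$ gives $\sum_k\|\dot w^k\|^2<\infty$.

Let $w^{k_n}\to w^\infty$. By (6) and closedness of the graph of $\partial\theta$, the point $w^\infty$ is a KKT point. Use Lemma 6 with $w^*=w^\infty$. The quantity $U_k$ is a fixed quadratic form in the errors at steps $k-2$, $k-1$ and $k$, so $U_{k_n}\to0$. By monotonicity, $U_k\to0$. Hence $\|w^k-w^\infty\|_H\to0$, and (7) gives $w^k\to w^\infty$.

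Finally, $K^*\lambda^\infty\in\partial\Theta(u^\infty)$. The function $\Theta$ is convex and agrees with $\theta$ on the feasible set, so $u^\infty$ is a global solution. □

The ergodic rate concerns the averages used in [2]:

$$
\bar u_t=\frac1t\sum_{k=1}^tu^{k+1},\qquad \bar\lambda_t=\frac1t\sum_{k=1}^t(\lambda^k-\sigma s^k).
$$

**Theorem 2.** *Under the hypotheses of Theorem 1, there is $C$ such that, for all $t\ge1$ and all $w=(u,\lambda)$ with $u\in\operatorname{dom}\theta$,*

$$
\Theta(\bar u_t)-\Theta(u)+\langle\bar\lambda_t,Ku-c\rangle-\langle\lambda,K\bar u_t-c\rangle\le\frac{C(1+\|w\|)}t. \tag{16}
$$

*Furthermore, $\|K\bar u_t-c\|=O(1/t)$ and $|\theta(\bar u_t)-\theta(u^\infty)|=O(1/t)$.*

*Proof.* Take $w^*=w^\infty$. The vectors in (5) are linear in $w^{k+1}-w^k$, so their partial sums are bounded. In particular, $\|K\bar u_t-c\|=O(1/t)$. For the same reason, the subgradients

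$$
\chi^k=\zeta^{k+1}+eK^*(Ku^{k+1}-c)\in\partial\Theta(u^{k+1})
$$

satisfy $\frac1t\sum_{k=1}^t\chi^k=K^*\bar\lambda_t+O(1/t)$. Next,

$$
\langle\chi^k,u^{k+1}-u^*\rangle=X_{k+1}+Y_{k+1}+\langle\lambda^*,Ku^{k+1}-c\rangle+e\|Ku^{k+1}-c\|^2 .
$$

The partial sums of the right side are bounded, by Lemma 1 and Theorem 1. Convexity of $\Theta$ now gives

$$
\begin{aligned}
\Theta(\bar u_t)-\Theta(u)&\le\frac1t\sum_{k=1}^t\big(\langle\chi^k,u^{k+1}-u^*\rangle+\langle\chi^k,u^*-u\rangle\big)\\
&\le-\langle\bar\lambda_t,Ku-c\rangle+\frac{C(1+\|u\|)}t .
\end{aligned}
$$

With the feasibility estimate, this proves (16).

Taking $w=(u^*,0)$ gives $\Theta(\bar u_t)-\theta(u^*)\le C/t$. Conversely, $\Theta(\bar u_t)-\theta(u^*)\ge\langle\lambda^*,K\bar u_t-c\rangle$. Since $\Theta(\bar u_t)-\theta(\bar u_t)=O(1/t^2)$, the objective estimate follows. □

For $e=0$, the left side of (16) is the variational-inequality gap of [2]. For the last iterate we need a second monotone quantity. It combines differences over one step and over two steps.

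**Lemma 7.** *For $k\ge2$, put*

$$
W_k=\dot V_k+\mu\|\hat w^k\|_H^2+2\mu\|\dot d^{k-1}\|_E^2+(1+4\mu)\dot Y_k+4\mu\dot Y_{k-1}.
$$

*Then $W_{k+1}\le W_k$ and $W_k\ge c_0\|\dot w^k\|_H^2$.*

*Proof.* Apply Lemma 2 to $\dot w$, and Lemma 1 with weight $\mu$ to $\hat w$. Since $\hat d^k=\dot d^k+\dot d^{k-1}$, the two terms $\mu\kappa\|B\hat d^k\|^2$ cancel. The parallelogram law gives

$$
\hat Y_{k+1}+\dot Z_{k+1}=2\dot Y_{k+1}+2\dot Y_k,
$$

$$
\|\hat d^k\|_E^2+\|\dot d^k-\dot d^{k-1}\|_E^2=2\|\dot d^k\|_E^2+2\|\dot d^{k-1}\|_E^2 .
$$

Collecting terms, we obtain

$$
\begin{aligned}
W_k-W_{k+1}={}&\|\dot x^{k+1}-\dot x^k\|_P^2+\mu\|\hat x^{k+1}-\hat x^k\|_P^2\\
&+\Big[2\dot X_{k+1}+\dot Y_{k+1}+\dot Y_k+4\kappa\|\dot h^k\|^2+\|\dot d^k\|_E^2\Big]\\
&+4\mu\Big[\tfrac12\hat X_{k+1}+\dot Y_k+\dot Y_{k-1}+\kappa\|\hat s^k\|^2+\|\dot d^{k-1}\|_E^2\Big].
\end{aligned}
$$

For the first bracket, use (12) with

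$$
\vartheta=1,\quad(x,x')=(x^{k+1},x^{k+2}),\quad(y,y',y'')=(y^{k+1},y^{k+2},y^k),\quad\tilde v=\tfrac12\dot d^k .
$$

Here $\vartheta A(x'-x)+Bv=\dot h^k$, so the bracket is at least $4\varepsilon\|\dot h^k\|^2+\|\dot d^k\|_F^2$.

For the second bracket, use (12) with

$$
\vartheta=\tfrac12,\quad(x,x')=(x^k,x^{k+2}),\quad(y,y',y'')=(y^k,y^{k+1},y^{k-1}),\quad\tilde v=\tfrac12\dot d^{k-1}.
$$

Here $\vartheta A(x'-x)+Bv=\frac12\hat s^k$, so the bracket is at least $\varepsilon\|\hat s^k\|^2+\|\dot d^{k-1}\|_F^2$. Thus $W_{k+1}\le W_k$.

For the lower bound, note that

$$
W_k\ge\|\dot w^k\|_H^2+\dot Y_k+\mu\Big[\|\hat y^k\|^2_{E+3\kappa B^*B}+\|\dot d^{k-1}\|^2_{3E+\kappa B^*B}+4(\dot Y_k+\dot Y_{k-1})\Big].
$$

Apply (12) with $x'=x$ to the last triple, in both orders of $v,\tilde v$:

$$
\begin{aligned}
\dot Y_k+\dot Y_{k-1}&\ge-\frac e2\big(\|B\hat y^k\|^2+\|\dot d^{k-1}\|_\Gamma^2\big),\\
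\dot Y_k+\dot Y_{k-1}&\ge-\frac e2\big(\|B\dot d^{k-1}\|^2+\|\hat y^k\|_\Gamma^2\big).
\end{aligned}
$$

Add three times the first inequality to the second. By (14), the bracket is nonnegative. Finally, (13) and (15) give $\|\dot w^k\|_H^2+\dot Y_k\ge c_0\|\dot w^k\|_H^2$. □

**Theorem 3.** *Under the hypotheses of Theorem 1,*

$$
\|w^{k+1}-w^k\|=o(1/\sqrt k)\qquad\text{and}\qquad\operatorname{Res}(w^k)=o(1/\sqrt k).
$$

*Proof.* The quantity $W_k$ is a fixed quadratic form in $(\dot w^{k-2},\dot w^{k-1},\dot w^k)$, so it is summable by Theorem 1. By Lemma 7 it is nonnegative and nonincreasing. The standard argument used in [3] gives

$$
\frac k2W_k\le\sum_{i=\lceil k/2\rceil}^kW_i\to0 .
$$

Hence $\|\dot w^k\|_H^2=o(1/k)$. The claims follow from (7) and (6). □

### 3.3 Failure of convergence for $\tau\in(0,\tau_*)$

The first example below adds quadratic terms to the example of [2, Section 3.4], which produces an exact cycle.

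**Theorem 4.** *Fix $\sigma>0$, $\gamma\in(0,2)$ and $q\ge1$.*

*(i) Let $p\ge1$, let $\rho$ and $e\ge0$ satisfy (2), and let $0<\tau<\tau_*$. There are a problem satisfying Assumption A at level $e$ and numbers $r_j>\sigma\|B_j^*B_j\|$ for which LSADMM has a nonconstant orbit of period two.*

*(ii) Let $p=1$, $0\le\rho<\gamma/2$ and $e=(1-\gamma/2+2\rho)\sigma$. There is a problem satisfying Assumption A at level $e$ on which LSADMM has a nonconstant orbit of period two for every $\tau>0$.*

*Proof.* All variables are scalars, $A_i=B_j=1$ and $c=0$. In both examples the origin is a KKT point.

(i) Choose $r_j=r>1$ with $\tau r<\tau_*$. Let each $f_i$ be the indicator of $\{0\}$, and put

$$
g_j(y_j)=\frac\nu2y_j^2,\qquad \nu=\frac{q(2+\gamma)}2-2\tau r .
$$

By (3), $\nu>0$ if $q\ge2$, and $\nu>-e$ if $q=1$. Thus Assumption A holds. Also $\nu+\tau r>0$, so the optimality conditions characterize the subproblem solutions. Take

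$$
x^k=0,\qquad y_j^k=(-1)^k,\qquad \lambda^k=-\frac{q(2-\gamma)}2(-1)^k .
$$

Then $s^k=q(-1)^k$ and $d_j^k=-2(-1)^k$. The first line of (4) holds, and the third gives $\eta_j^{k+1}=\nu y_j^{k+1}$. This sequence is therefore an orbit.

(ii) Let each $g_j$ be the indicator of $\{0\}$, and let $f_1(x)=-\frac e2x^2$. Then $\Theta$ is convex. The $x$-subproblem is strongly convex because $1+\rho>e$. Take $x^k=(-1)^k$, $y^k=0$ and $\lambda^k=-\frac\gamma2(-1)^k$. The first line of (4) holds, and the second gives $\xi^{k+1}=-ex^{k+1}$. □

**Remark 1.** Part (ii) shows that the restriction on $e$ in (2) cannot be relaxed uniformly over $p$ and $\rho$. Equality already fails for $p=1$ and $\rho=0$, and every larger level fails for some $\rho>0$. We do not claim that the restriction is necessary for each fixed pair $(p,\rho)$.

**Remark 2.** In [2], the endpoint $\tau=q(2+\gamma)/4$ is assigned to the nonconvergent range. At that endpoint the example there has $r_j=\sigma\|B_j^*B_j\|$, which the algorithm excludes. There is thus no conflict with Theorem 1.

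## 4 Local convergence without global convexity

We now drop Assumption A. Fix a KKT point $w^*$ and put $\zeta^*=K^*\lambda^*$. Call a pair $(u_l,\zeta_l)$ in the graph of $\partial\phi_l$ *$\delta$-close* if

$$
\|u_l-u_l^*\|\le\delta,\qquad\|\zeta_l-\zeta_l^*\|\le\delta,\qquad\phi_l(u_l)\le\phi_l(u_l^*)+\delta .
$$

**Assumption B.** Each $\phi_l$ is bounded below by a quadratic function. There are $e\ge0$ and $\delta>0$ such that

$$
\theta(u')\ge\theta(u)+\langle\zeta,u'-u\rangle-\frac e2\|K(u'-u)\|^2 \tag{17}
$$

whenever, for every $l$, the pair $(u_l,\zeta_l)$ is $\delta$-close and $\|u_l'-u_l^*\|\le\delta$.

Inequality (17) is the local subgradient inequality for $\Theta$. It holds if $\Theta$ is variationally convex at $u^*$ for $\zeta^*$ in the sense of Rockafellar [12]. For instance, it holds if $\theta$ is a convex function plus a $C^2$ function whose Hessian at $u^*$ is positive definite on $\ker K$. It also holds, with $e=0$, if every block is either convex or a positive multiple of the counting function $\|\cdot\|_0$.

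**Theorem 5.** *Let Assumption B hold. Fix $\gamma\in(0,2)$, $\rho\ge p-1$, $\tau\ge q(2+\gamma)/4$ and $\bar r_j>\|B_j^*B_j\|$, and take $r_j=\sigma\bar r_j$. For every sufficiently large $\sigma$, all subproblems have minimizers, and $w^*$ has a neighborhood with the following property. Every LSADMM sequence starting there converges to a KKT point $w^\infty$, with $\operatorname{Res}(w^k)=o(1/\sqrt k)$. The point $u^\infty$ is a local solution of (1), and $\theta(u^\infty)=\theta(u^*)$.*

*Proof.* **Step 1: the choice of $\sigma$.** Use (17) at $(u^*,\zeta^*)$, varying one block at a time. Together with the quadratic minorants, this gives $L\ge0$ such that

$$
\phi_l(a)\ge\phi_l(u_l^*)+\langle\zeta_l^*,a-u_l^*\rangle-\frac L2\|a-u_l^*\|^2\qquad\text{for all }a\text{ and }l. \tag{18}
$$

The quadratic parts of the subproblems have Hessians $S_l=(1+\rho)\sigma A_i^*A_i$ or $S_l=\tau\sigma\bar r_jI$. Also $\operatorname{diag}(\tau\bar r_jI)\succ\frac{2+\gamma}4B^*B$. Hence, for all large $\sigma$,

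$$
S_l\succ LI,\qquad e<\frac{2-\gamma}2\sigma,\qquad R\succ\Big(\frac{2+\gamma}4\sigma+\frac e2\Big)B^*B .
$$

Fix such a $\sigma$ and normalize it to one. In this proof we take $\Gamma=B^*B$ for every $q$. Then (14) and (15) hold.

**Step 2: one iteration near $w^*$.** Up to a constant, each subproblem minimizes

$$
\phi_l(a)-\langle\zeta_l^*+\pi,a-u_l^*\rangle+\tfrac12\|a-u_l^*\|_{S_l}^2 .
$$

For an $x$-block, $\pi$ is linear in $\big(P(x^k-x^*),y^k-y^*,\lambda^k-\lambda^*\big)$. For a $y$-block, it is linear in these vectors and $x^{k+1}-x^*$. By (18) the function is coercive, so it has a minimizer $a$. Comparing any minimizer with $u_l^*$ gives

$$
\|a-u_l^*\|\le C\|\pi\|,\qquad \phi_l(a)-\phi_l(u_l^*)\le\langle\zeta_l^*+\pi,a-u_l^*\rangle .
$$

The associated subgradient is $\zeta_l^*+\pi-S_l(a-u_l^*)$. Consequently $\|w^{k+1}-w^*\|\le C\|w^k-w^*\|_H$. Moreover, there is $\delta_1>0$ such that every pair $(u_l^{k+1},\zeta_l^{k+1})$ is $\delta/2$-close whenever $\|w^k-w^*\|_H\le\delta_1$.

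**Step 3: a local mixing inequality.** Add two instances of (17). Closeness is a blockwise condition, so we may also exchange the $y$-parts of the two points. For $\delta$-close pairs and either sign, this gives

$$
\langle\xi'-\xi,x'-x\rangle+\langle\eta'-\eta,y'-y\rangle\ge-e\|A(x'-x)\pm B(y'-y)\|^2 .
$$

In the notation of Lemma 5, $v+\tilde v=y'-y$ and $v-\tilde v=\pm(y''-y)$. Add the inequalities for $y'$ and $y''$ with these signs. The parallelogram law gives (12) with $\vartheta=1$ and $\Gamma=B^*B$. The proof of Lemma 6 uses only this case, so it applies whenever the pairs involved are $\delta$-close.

**Step 4: convergence.** By Step 2, if $w^0$ is near enough to $w^*$, then $\|w^i-w^*\|_H\le\delta_1$ for $i=0,1,2$, and $U_2\le c_0\delta_1^2$. Suppose that the bound $\|w^i-w^*\|_H\le\delta_1$ holds up to an index $k\ge2$. Then the pairs with indices $1,\dots,k+1$ are $\delta/2$-close, and Lemma 6 gives

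$$
c_0\|w^{k+1}-w^*\|_H^2\le U_{k+1}\le U_2\le c_0\delta_1^2 .
$$

By induction the bound holds for all $k$. As in Theorem 1, the sequence is bounded and $\sum_k\|\dot w^k\|^2<\infty$.

Let $w^{k_n}\to w^\infty$. By (5), $Ku^\infty=c$ and $\zeta^{k_n}\to K^*\lambda^\infty$. Comparing the minimizer $u_l^{k_n}$ with $u_l^\infty$ in its subproblem gives $\limsup\phi_l(u_l^{k_n})\le\phi_l(u_l^\infty)$. By lower semicontinuity, these values converge to $\phi_l(u_l^\infty)$, which is finite by closeness. The limiting subdifferential is closed under such convergence. Hence $w^\infty$ is a KKT point, and its pairs are $\delta/2$-close.

Lemma 6 thus applies with reference point $w^\infty$, and $w^k\to w^\infty$ follows as in Theorem 1. By (17), both $u^\infty$ and $u^*$ minimize $\theta$ among feasible points with $\max_l\|u_l-u_l^*\|\le\delta$. This proves the claims about $u^\infty$.

**Step 5: the rate.** Lemma 7 also needs (12) with $\vartheta=\frac12$ and $(x,x')=(x^k,x^{k+2})$. Let $(x^\circ,\xi^\circ)$ be an output of the $x$-step started at $\frac12(w^{k-1}+w^{k+1})$. Its block pairs are $\delta/2$-close by Step 2.

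Put $S=P+A^*A$. By (4), $\xi^{k+1}+Sx^{k+1}$ is an affine function of $w^k$. Therefore

$$
a:=x^\circ-\tfrac12(x+x')\qquad\text{satisfies}\qquad\xi^\circ-\tfrac12(\xi+\xi')=-Sa .
$$

Average the inequalities (12) with $\vartheta=1$ for the pairs $(x,x^\circ)$ and $(x^\circ,x')$. The result is (12) with $\vartheta=\frac12$ and the additional term $2\|a\|_S^2-2e\|Aa\|^2$ on the right. This term is nonnegative, because $S\succeq A^*A$ and $e<1$. The proofs of Lemma 7 and Theorem 3 now apply. □

## 5 Brief conclusion

LSADMM does not need convex blocks. Under Assumption A and (2), the exact lower bound on the proximal parameter is $q(2+\gamma)/4$ for $q\ge2$, and $(2+\gamma)/4+e/(2\sigma)$ for $q=1$. The two cases differ because, with at least two linearized blocks, separability moves the cost of nonconvexity into directions where the Jacobi proximal term has slack. Under Assumption B and with a large penalty, the method converges locally. The largest admissible level $e$ for fixed $p$, $\rho$ and $\tau$ remains to be determined in general.
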